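# A Short Proof that Positive Examples are Optimal on Large Scale Screens

Claude

*Autonomous unpublished manuscript*

## Abstract

High throughput screens test many more cells than can be sequenced. The main theorem of Weinstein, Slabodkin, Gollub and Wood says that when activity is rare, the most informative design sequences only active cells. We prove it with one application of the inequality of arithmetic and geometric means. The same inequality gives an explicit sparsity threshold and bounds the information gained. The original determinant hypothesis must be read as positive definiteness: taken literally, it admits a counterexample with five sequences. We prove the corrected theorem under a weaker hypothesis, and determine exactly when its conclusion holds. A second short argument gives a counterpart for every sample size and every prior.

---

A large scale screen delivers a library of sequences into millions of cells and sorts the cells by activity. Only a small share can then be sequenced. The experimenter must decide how to divide this budget between active cells (positive examples) and inactive cells (negative examples).

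Weinstein et al. [1] study this decision when the library distribution and the hit rate are known. They conclude that if activity is sparse enough, the whole budget should go to positive examples. Their argument is a chain of matrix determinant inequalities.

Here we replace the chain with a comparison between two numbers. Whenever a negative example carries less information than a positive one, averaged over directions in parameter space, no negative example should be collected. Sparsity makes this average small.

## 1 Problem Setup and Approach

We use the setting of [1]. A sequence $X$ is drawn from a known library distribution $\mathrm p(x)$ and has activity $Y\in\{0,1\}$. The hit rate is $a=\mathrm p(y=1)\in(0,1)$. The model is $f_\theta(x)=\mathrm p_\theta(y=1\mid x)$, for $\theta\in\Theta\subseteq\mathbb R^d$.

**Assumption 1** (Correct model, known hit rate). *Some $\theta_0\in\Theta$ satisfies $f_{\theta_0}(x)=\mathrm p(y=1\mid x)$, and $\mathbb E[f_\theta(X)]=a$ for every $\theta\in\Theta$.*

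The *active region* $S_0$ is a set outside which $f_{\theta_0}$ vanishes. Its mass $\eta=\mathrm p(x\in S_0)$ measures sparsity. We take $a<\eta<1$, so that the quantities below are defined.

A design with budget $n$ and allocation $q$ draws $nq$ sequences from $\mathrm p(x\mid y=1)$ and $n(1-q)$ from $\mathrm p(x\mid y=0)$, all independently. Write $J(x,y)=-\nabla_\theta^2\log \mathrm p_\theta(y\mid x)|_{\theta_0}$. The information per measurement, and the information within the active region, are

$$H_q=q\,\mathbb E[J(X,1)\mid Y=1]+(1-q)\,\mathbb E[J(X,0)\mid Y=0],$$

$$\mathcal I_y=\mathbb E[J(X,y)\mid X\in S_0,\,Y=y].$$

The objective in [1] is to minimize the entropy of the asymptotic posterior $\mathcal N(0,H_q^{-1})$. This entropy is a constant minus $\frac12\log\det H_q$, so the task is to maximize $\det H_q$ over $q\in[0,1]$.

**Baseline.** The main theorem of [1] is its Proposition 3. (We refer throughout to the arXiv version.) It asserts that if $\mathcal I_0$ and $\mathcal I_1$ are positive definite and

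$$\det\Big(\mathcal I_1-\frac{\eta}{1-\eta}\,\mathcal I_0\Big)>0, \tag{1}$$

then $q=1$ is the unique optimum. It adds that, for given $\mathcal I_0$ and $\mathcal I_1$, this happens for all sufficiently small $\eta$. The proof applies the matrix inequality $\det(A+B)\ge\det A+\det B$ twice, and then treats small $\eta$ by a separate limiting argument.

**Reading the hypotheses.** That proof uses two conditions missing from the statement. First, the matrix inequality is valid for positive semidefinite summands, but not for general ones. The hypothesis it needs is therefore

$$\mathcal I_1-\frac{\eta}{1-\eta}\,\mathcal I_0\ \text{ is positive definite.} \tag{2}$$

Conditions (1) and (2) agree when $d=1$. Second, in computing $H_q$, the proof discards the negative examples outside $S_0$. We make this step explicit.

**Assumption 2** (No information outside the active region). *$J(x,0)=0$ for $x\notin S_0$.*

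This holds, for instance, if each $x\notin S_0$ stays inactive for $\theta$ near $\theta_0$. The theorem is false if either condition is simply omitted (Section 4).

**Contributions.** We give a short proof of the theorem under a hypothesis weaker than (2) (Section 3.1), and read off the exact threshold and the information gain (Section 3.2). Two extensions follow, neither of which the main proof needs. Assumption 2 can be removed for smooth models when $\eta<1/2$ (Section 3.3), and there is a finite sample counterpart with no smoothness conditions (Section 3.4).

## 2 Related Work

The problem, the theorem and the decomposition of $H_q$ over the active region are due to Weinstein et al. [1]. We know of no other proof of their theorem. They motivate the criterion $\det H_q$ with the Bernstein–von Mises theorem of Miller [2], which none of our proofs uses.

Maximizing $\det H_q$ is a D-optimal design problem. Bounding a determinant by a trace is the classical device behind the equivalence theorem of Kiefer and Wolfowitz [3], and our exact threshold is the form their criterion takes for two kinds of measurement. Our contribution is to apply this device to screens. We prove directly the little that we need.

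Our finite sample result compares two experiments under all priors at once. This ordering goes back to Lindley [4], and is known in information theory as the *less noisy* order [5, 6]. Passing from one observation to many by the chain rule is a standard argument there.

Sampling on the outcome with known class frequencies has been studied in econometrics as choice-based sampling [7]. The idea that sparse hypotheses favor positive evidence also appears in cognitive science [8, 9].

## 3 Theory

### 3.1 Optimal $q$ under sparse activity

We summarize the problem by two numbers,

$$\rho=\mathrm p(x\in S_0\mid y=0),\qquad \tau=\frac1d\operatorname{tr}(\mathcal I_1^{-1}\mathcal I_0).$$

The first is the chance that a negative example lands in the active region. The second is its average information once there, in units where a positive example carries one unit in every direction.

**Proposition 1** (Positive examples are optimal). *Let Assumptions 1 and 2 hold, with $\mathcal I_0$ and $\mathcal I_1$ positive definite. If $\eta\tau\le1$, then $q=1$ is the unique maximizer of $\det H_q$ on $[0,1]$. In particular, this is so under (2), and for all sufficiently small $\eta$, namely $\eta\le1/\tau$.*

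The proof is in Appendix A.1. It rests on the bound

$$\Big(\frac{\det H_q}{\det H_1}\Big)^{1/d}\le q+(1-q)\rho\tau. \tag{3}$$

The left side is the geometric mean of the eigenvalues of $H_1^{-1}H_q$, and the right side is their arithmetic mean. In effect, a negative example is worth at most $\rho\tau$ positive ones, and $\rho$ is smaller than $\eta$.

### 3.2 Exact threshold and information gain

Averaging loses nothing when deciding whether $q=1$ is optimal.

**Proposition 2** (Exact threshold). *Let Assumptions 1 and 2 hold, with $\mathcal I_0$ and $\mathcal I_1$ positive definite. Then $q=1$ maximizes $\det H_q$ if and only if $\rho\tau\le1$. In that case it is the only maximizer, unless $H_0=H_1$.*

The proof is in Appendix A.2. This criterion also decides the cases that satisfy (1) but not (2).

How much do we gain over a representative sample, $q=a$? By (3), switching to $q=1$ lowers the entropy by at least

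$$-\frac d2\log\big(a+(1-a)\rho\tau\big).$$

If $\mathcal I_0=\mathcal I_1$, then (3) is an equality and the argument of the logarithm is $a+(1-a)\rho=\eta$. The gain is then the same as from multiplying $n$ by $1/\eta$. In the illustrative case $\eta=2a$ considered in [1], this factor is $1/(2a)$, which improves the lower bound $1/(3a)$ stated there.

### 3.3 Moving active regions

If small changes in $\theta$ can activate sequences outside $S_0$, Assumption 2 may fail. In the sparse regime this does no harm.

**Proposition 3** (Optimal without Assumption 2). *Let Assumption 1 hold, with $\mathcal I_0$ and $\mathcal I_1$ positive definite and $\theta_0$ interior to $\Theta$. Suppose each map $\theta\mapsto f_\theta(x)$ is twice continuously differentiable near $\theta_0$, and $\mathbb E[\nabla_\theta^2f_\theta(X)|_{\theta_0}]=0$. If $\eta\tau\le1$ and $\eta<1/2$, then $q=1$ is the unique maximizer of $\det H_q$.*

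The proof is in Appendix A.3. The condition on the mean Hessian is the identity $\mathbb E[f_\theta(X)]=a$ differentiated twice under the expectation. It is automatic on a finite sequence space. The reason for the result is that, with a fixed hit rate, activity gained outside $S_0$ must be lost inside it, where positive examples detect the change.

### 3.4 Finite sample sizes

We can also work with the exact posterior. Draw $\theta$ from a prior, and let $\mathcal D_{n,q}$ be the data collected when $\theta$ is the true parameter. The expected information gain is the mutual information $\mathrm{MI}(\theta;\mathcal D_{n,q})$.

**Proposition 4** (Optimal for every $n$). *Suppose $f_\theta(x)$ is jointly measurable, with $\mathbb E[f_\theta(X)]=a$ and $f_\theta(x)\le1-a$ for all $\theta$ and $x$. Then for every prior and every $n$, $\mathrm{MI}(\theta;\mathcal D_{n,q})$ is nondecreasing in $q\in\{0,1/n,\dots,1\}$.*

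The proof, in Appendix A.4, applies Jensen's inequality to one scalar function. At a hit rate of 1%, for example, collecting only positive examples is optimal for any model whose predicted probabilities never exceed 99%.

## 4 Results

We now work through two small screens, which show why the hypotheses must be read as in Section 1. Both have full support and a smooth model satisfying Assumption 1. In each, $\Theta$ is a small ball around $\theta_0=0$.

### 4.1 A positive determinant is not enough

Fix any $\eta\in(0,1)$ and any $h$ with $1/(1+\eta)<h<1$. The library has one sequence of mass $1-\eta$ that is never active. It has four more, each of mass $\eta/4$, with activity probabilities

$$h+\theta_1,\qquad h-\theta_1,\qquad h+\theta_2,\qquad h-\theta_2.$$

Here $d=2$, the hit rate is $a=\eta h$ for every $\theta$, and Assumption 2 holds. Differentiating gives

$$\mathcal I_1=\frac{\mathrm{Id}}{2h^2},\qquad \mathcal I_0=\frac{\mathrm{Id}}{2(1-h)^2}=\tau\,\mathcal I_1,\qquad \tau=\frac{h^2}{(1-h)^2}.$$

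Since $\rho=\eta(1-h)/(1-\eta h)$, our choice of $h$ yields

$$\rho\tau=\frac{\eta h^2}{(1-\eta h)(1-h)}=\frac{\eta h^2}{\eta h^2+1-(1+\eta)h}>1.$$

The matrix in (1) is $\big(1-\frac{\eta\tau}{1-\eta}\big)\mathcal I_1$. As $\eta/(1-\eta)>\rho$, it is a negative multiple of the $2\times2$ identity, so (1) holds. Yet $H_q=(q+(1-q)\rho\tau)\,\mathcal I_1$ has determinant strictly decreasing in $q$. Thus $q=1$ is the *worst* design.

Since $\eta$ was arbitrary, the example also shows that the meaning of "sufficiently small" must depend on the model.

### 4.2 Information outside the active region can matter

Take $d=1$ and three equally likely sequences, with activity probabilities

$$0.9+\theta-4.9\theta^2,\qquad 0.9-\theta-4.9\theta^2,\qquad 9.8\theta^2.$$

The first two form $S_0$, so $\eta=2/3$, $a=3/5$ and $\rho=1/6$. We have

$$\mathcal I_1=\frac1{0.81}+\frac{9.8}{0.9}=\frac{982}{81},\qquad \mathcal I_0=\frac1{0.01}-\frac{9.8}{0.1}=2,$$

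and (2) holds because $982/81>4$. However, the third sequence has $J(x,0)=19.6$. This gives

$$H_0=\frac16\cdot2+\frac56\cdot19.6=\frac{50}3>\frac{982}{81}=H_1.$$

So Assumption 2 cannot be dropped without some replacement, such as the bound on $\eta$ in Proposition 3.

## 5 Discussion

The optimality of positive examples comes down to one scalar comparison, $\rho\tau\le1$. A single inequality yields the theorem of [1], its sparsity threshold and its information gain.

**Limitations and assumptions.** We do not prove the statement with the literal hypothesis (1), since it is false. The correction leaves the qualitative conclusion of [1] intact. Like that work, we take the library distribution and hit rate as exactly known. Proposition 4 has a different hypothesis and objective from Proposition 1, and complements it.

**Future directions.** It would be useful to know how the threshold changes when the library distribution must be estimated. Negative examples then carry information about the library as well as about $\theta$.

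# Supplementary Materials

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* Every positive example lies in $S_0$. A negative example lies in $S_0$ with probability $\rho$, and otherwise has $J=0$. Hence

$$H_q=q\,\mathcal I_1+(1-q)\rho\,\mathcal I_0,\qquad \rho=\frac{\eta-a}{1-a}<\eta.$$

The matrix $M_q=\mathcal I_1^{-1/2}H_q\,\mathcal I_1^{-1/2}$ is positive definite. The geometric mean of its eigenvalues is at most their arithmetic mean, so

$$\Big(\frac{\det H_q}{\det H_1}\Big)^{1/d}=(\det M_q)^{1/d}\le\frac{\operatorname{tr}M_q}{d}=q+(1-q)\rho\tau.$$

This is (3). If $\eta\tau\le1$, then $\rho\tau<1$, and the right side is less than $1$ for every $q<1$.

Finally, suppose (2) holds. Multiplying its matrix on both sides by $\mathcal I_1^{-1/2}$ and taking the trace gives $1-\frac{\eta\tau}{1-\eta}>0$, so $\eta\tau<1$. ∎

### A.2 Proof of Proposition 2

*Proof.* If $\rho\tau\le1$, then (3) shows that $q=1$ is a maximizer. A tie at some $q<1$ forces both means to equal $1$, so all eigenvalues of $M_q$ equal $1$. Then $H_q=H_1$, and hence $H_0=H_1$.

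Conversely, suppose $\rho\tau>1$. Since $M_q=\mathrm{Id}+(1-q)(M_0-\mathrm{Id})$ and $\operatorname{tr}M_0=d\rho\tau$,

$$\det M_q=1+(1-q)\,d\,(\rho\tau-1)+O\big((1-q)^2\big).$$

This exceeds $1$ for $q$ slightly below $1$. ∎

### A.3 Proof of Proposition 3

*Proof.* Evaluate $f=f_\theta(X)$ and its derivatives at $\theta_0$, and write $\succeq$ for the positive semidefinite order. Where $f=0$, the point $\theta_0$ is an interior minimum of $\theta\mapsto f_\theta(X)$. There $\nabla f=0$ and $J(X,0)=\nabla^2f\succeq0$. Setting $B=\mathbb E[\nabla^2f\;\mathbb I(X\notin S_0)]\succeq0$, we get

$$H_1=\mathcal I_1,\qquad (1-a)H_0=(\eta-a)\,\mathcal I_0+B.$$

In particular, every $H_q$ is positive definite. Using $\mathbb E[\nabla^2f]=0$,

$$a\,\mathcal I_1=\mathbb E\Big[\Big(\frac{\nabla f\,\nabla f^\top}{f}-\nabla^2f\Big)\mathbb I(f>0)\Big]\succeq\mathbb E\big[\nabla^2f\;\mathbb I(f=0)\big]\succeq B.$$

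Thus $\operatorname{tr}(\mathcal I_1^{-1}B)\le ad$. Define $M_q$ as in Appendix A.1. From $\tau\le1/\eta$ and $\eta<1/2$,

$$\frac{\operatorname{tr}M_0}{d}\le\frac{(\eta-a)\tau+a}{1-a}\le\frac{1-a/\eta+a}{1-a}<1.$$

For $q<1$, comparing means as before gives $(\det M_q)^{1/d}\le q+(1-q)\operatorname{tr}M_0/d<1$. ∎

### A.4 Proof of Proposition 4

*Proof.* Given $\theta$, a positive example $X^+$ has density $f_\theta/a$ with respect to the library distribution. A negative example $X^-$ has density $(1-f_\theta)/(1-a)$. Let $\theta$ have any distribution $\mu$, and set $\bar f(x)=\mathbb E_\mu[f_\theta(x)]$. With the convention $0\log0=0$,

$$\mathrm{MI}(\theta;X^+)=\frac1a\,\mathbb E_{\mathrm p(x)}\Big[\mathbb E_\mu[f_\theta\log f_\theta]-\bar f\log\bar f\Big].$$

The same formula holds for $X^-$, with $1-f_\theta$, $1-\bar f$ and $1-a$ in place of $f_\theta$, $\bar f$ and $a$. All integrands are bounded, so we may subtract:

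$$\mathrm{MI}(\theta;X^+)-\mathrm{MI}(\theta;X^-)=\mathbb E_{\mathrm p(x)}\Big[\mathbb E_\mu[\varphi(f_\theta)]-\varphi(\bar f)\Big], \tag{4}$$

where

$$\varphi(t)=\frac{t\log t}{a}-\frac{(1-t)\log(1-t)}{1-a},\qquad \varphi''(t)=\frac{1-a-t}{a(1-a)\,t(1-t)}.$$

The function $\varphi$ is convex on $[0,1-a]$, so (4) is nonnegative by Jensen's inequality.

Now take a design containing a negative example, and let $Z$ denote its other $n-1$ measurements. The chain rule gives

$$\mathrm{MI}(\theta;Z,X^\pm)=\mathrm{MI}(\theta;Z)+\mathrm{MI}(\theta;X^\pm\mid Z).$$

Measurements are independent given $\theta$, so (4) applies with $\mu$ equal to the posterior given $Z$. Averaging over $Z$ yields $\mathrm{MI}(\theta;X^+\mid Z)\ge\mathrm{MI}(\theta;X^-\mid Z)$. Replacing the negative example by a positive one therefore cannot lower the expected information gain. ∎
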